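# FINDING THE GLOBAL MAXIMUM BY THE EXACT CONE ALGORITHM IN NEARLY LINEAR TIME IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

The algorithm of Pijavskii, Shubert and Mladineo maximizes a $K$-Lipschitz function on a box in $R^N$ by sampling at the highest point of a lower envelope of cones. Mladineo's procedure locates the $n$th point by solving on the order of $n^N$ systems of equations. For fixed $N$, counting exact real operations, we locate the same point in $O(\log n)$ operations, provided the slope of the function near its global maxima is bounded away from $K$. Without that proviso, a run to accuracy $\varepsilon$ averages $O(\log^{N+2}(1/\varepsilon))$ operations per point. In every dimension, with lexicographic tie-breaking, a total of order $n\log n$ is unavoidable for some functions with slope bounded away from $K$.

*Key words:* Global Maximum, Lipschitz Function, Lower Envelope, Computational Complexity.

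## 1. Introduction

Mladineo [11] extended the method of Pijavskii [12] and Shubert [13] to $N$ variables and proved that it converges. Her Theorem 3.1 makes the method executable: each peak of the approximating surface solves $N$ linear equations and one quadratic. The resulting procedure tries every choice of $N$ planes, so iteration $n$ solves on the order of $n^N$ systems.

The number of *function evaluations* is now well understood. Bouttier et al. [4] bounded it for each function. Bachoc, Cesari and Gerchinovitz [2] showed that the bound is optimal up to a logarithm when the Lipschitz constant is overestimated, and Zhao [15], working in the supremum norm, removed the logarithm.

Much less is known about the *work between evaluations*. Jaumard, Herrmann and Ribault [8] reduced the number of intersections examined and reported large savings in experiments. The surface is an additively weighted Voronoi diagram. The general bound on the size of such a diagram is $O(n^{\lfloor N/2\rfloor+1})$ [1], and size of order $n^{\lceil N/2\rceil}$ does occur [9]. Accordingly [2, Section 1.3] records the belief that the running time grows as $n^{\Omega(N)}$, and obtains time $O(n\log n)$ with a different algorithm, which replaces the cones by a fixed partition.

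We show that the cones can be kept. If the slope of $f$ near its maxima is bounded away from $K$, the surface has $O(n)$ peaks and iteration $n$ costs $O(\log n)$. This covers every continuously differentiable function whose maxima are interior, with any valid $K$. For an arbitrary $K$-Lipschitz function, the average cost of an iteration is a power of $\log(1/\varepsilon)$. The sample points are unchanged, so all that is known about them continues to hold.

When $f$ is constant, the rule is farthest-point sampling, for which local exact updates are known [6, 14]. From mesh generation we take the idea that well-spaced points have sparse Voronoi diagrams which can be updated locally [7]. We also borrow the charging of an intersection to the smaller of two balls [10], and the listing of cliques in a sparse graph [5]. Here, however, the spacing is dictated by $f$, it may vary over many scales, and no extra points can be inserted to improve it. Our main observation is that the sampling rule itself forces sparsity, once each cone is ranked by its size *at the moment it is created*.

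Section 2 fixes the notation and shows that the samples are separated. Section 3 counts the peaks and gives the new procedure, whose cost is bounded in Section 4. Section 5 proves the lower bound.

## 2. The sampling rule

Let $I\subset R^N$ be a box with nonempty interior and Euclidean diameter $D$. Suppose that
$$|f(x)-f(x')|\le K\|x-x'\|\qquad(x,x'\in I).$$
Starting from any $x_0\in I$, put
$$y_j=f(x_j),\qquad c_j(x)=y_j+K\|x-x_j\|,\qquad F_n=\min_{j\le n}c_j,\qquad M_n=\max_I F_n,$$
and let $x_{n+1}$ be a maximizer of $F_n$. Write $\phi=\max_I f$ and $\phi_n=\max_{j\le n}y_j$.

The *level* of sample $j\ge1$ is $t_j=M_{j-1}$, and we set $t_0=y_0+KD$. Thus
$$t_0\ge t_1\ge t_2\ge\cdots\ge\phi .$$
Fix a tolerance $0\le\varepsilon<KD$. Iteration $j$ begins by evaluating $y_j$. If $t_j-\phi_j\le\varepsilon$, the algorithm stops, having proved that $\phi-\phi_j\le\varepsilon$. Otherwise it finds $M_j$ and $x_{j+1}$, and we call the iteration *complete*. In Sections 2–4, iterations $0,\dots,n$ are complete and all cones considered have index at most $n$.

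An *operation* is an exact addition, subtraction, multiplication, division, square root or comparison of real numbers, or a step of bookkeeping. Real numbers are never rounded to integers. Constants in $O(\cdot)$ depend only on $N$ unless otherwise indicated, and bounds in terms of $n$ are meant for $n\ge2$. In all proofs, and in describing the procedure, we divide $f$ and $\varepsilon$ by $K$ and so take $K=1$.

We shall often use the volume bound that a ball of radius $R$ contains at most
$$(1+2R/s)^N\tag{1}$$
points with mutual distances at least $s$.

The set $\{x\in R^N: c_j(x)\le t\}$ is a ball $B_j(t)$ of radius $t-y_j$, which shrinks as the level falls. Its *initial radius* is
$$\rho_j=t_j-y_j>\varepsilon .$$
For $a<j$ we have
$$\|x_a-x_j\|\ge t_j-y_a>\varepsilon,\qquad \|x_a-x_j\|\ge\tfrac12\rho_j. \tag{2}$$
The first inequality says that $c_a(x_j)\ge F_{j-1}(x_j)=t_j$. The second follows from it, since $\rho_j=(t_j-y_a)+(y_a-y_j)$.

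The next bound is known, up to its constant [2, 4]. We include the short proof.

**Proposition 2.1.** *If $\varepsilon>0$, then*
$$n+1\le V(\varepsilon):=\frac{(7KD)^N}{\operatorname{vol}I}\int_I\frac{dx}{(\phi-f(x)+\varepsilon)^N}.$$

**Proof.** Let $w=\phi-f+\varepsilon$ and $a<j$. By (2), $\|x_a-x_j\|\ge\max\{\phi-y_a,\varepsilon\}\ge w(x_a)/2$, and hence also $\|x_a-x_j\|\ge w(x_j)/3$. The balls with centers $x_j$ and radii $r_j=w(x_j)/6\le D$ are therefore disjoint. The part of the $j$th ball in $I$ contains a copy of $I$ scaled by $r_j/D$, and $w\le7r_j$ there. So each ball contributes at least $(7D)^{-N}\operatorname{vol}I$ to the integral. ∎

We say that $f$ has a *slope margin* if there are $0\le\theta<1$ and $0<\delta\le\infty$ such that
$$|f(x)-f(x')|\le\theta K\|x-x'\|\quad\text{whenever } f(x),f(x')\ge\phi-\delta .$$
A similar condition is used for another purpose in [15]. It holds with $\delta=\infty$ whenever $K$ exceeds the least Lipschitz constant of $f$.

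It also holds if $f$ is continuously differentiable and $\|\nabla f\|<K$ at every global maximizer. Indeed, choose $0<\theta<1$ and $h>0$ so that $\|\nabla f\|\le\theta K$ within distance $2h$ of the maximizers. Then choose $\delta\le\theta Kh$ so that $\{f\ge\phi-\delta\}$ lies within distance $h$ of them. For two points of this set at most $h$ apart, integrate along the segment. For the other pairs, use $|f(x)-f(x')|\le\delta$.

**Proposition 2.2.** *Let $f$ have a slope margin, and put*
$$\kappa=\max\Big\{\frac{1+\theta}{1-\theta},\ 1+\frac{4KD}{(1-\theta)\delta}\Big\}.$$
*If $t\ge\phi$ and $B_a(t)$ meets $B_b(t)$, then each of their radii is at most $\kappa$ times the other.*

**Proof.** Let $r=t-y_a\le r'=t-y_b$. Then $\|x_a-x_b\|\le r+r'$. If $y_b\ge\phi-\delta$, we get $r'-r\le\theta(r+r')$, which suffices.

Suppose $y_b<\phi-\delta$. Since $r'\le r+D$, it is enough to show that $r\ge(1-\theta)\delta/4$. This is clear if $y_a\le\phi-\delta/2$. Otherwise the segment from $x_a$ to $x_b$ contains a point $x$ with $f(x)=\phi-\delta$, and $\|x_a-x\|\ge\delta/2$. Then
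$$r'-r=y_a-y_b\le\theta\|x_a-x\|+\|x-x_b\|\le r+r'-(1-\theta)\delta/2,$$
as required. ∎

Put $\kappa=\infty$ if $f$ has no slope margin, and define
$$\Lambda=2+\log_2(KD/\varepsilon),\qquad \lambda=\min\{\Lambda,\ 2+\log_2(1+\kappa)\},$$
with $\Lambda=\infty$ if $\varepsilon=0$.

## 3. Computing the next sample point

We first need the algebraic description of peaks from [11], in a form that covers the boundary of $I$ and degenerate positions of the cones.

Let $G$ be a face of $I$ of dimension $k$, where $0\le k\le N$. Let $S$ be a set of $k+1$ indices such that the orthogonal projections of the points $x_a$, $a\in S$, onto the affine hull of $G$ are affinely independent. For $x$ in this hull, consider the equations
$$(z-y_a)^2=\|x-x_a\|^2,\qquad a\in S. \tag{3}$$
Subtracting one of them from the others gives $k$ linear equations, which determine $x=p+zw$ as an affine function of $z$. Substitution leaves one equation of degree at most two in $z$.

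If this equation is not an identity, each solution $(q,z)$ with $q\in G$ and $z\ge\max_{a\in S}y_a$ is called a *candidate* of $(S,G)$. In all other cases $(S,G)$ has no candidates. Thus $(S,G)$ has at most two candidates, they are found in $O(1)$ operations, and they satisfy $c_a(q)=z$ for $a\in S$. A candidate is *live at step $j$* if $S\subset\{0,\dots,j\}$ and $F_j(q)=z$.

**Proposition 3.1.** *If $q$ is a relative maximum of $F_j$ on $I$, strict or not, then $(q,F_j(q))$ is a candidate live at step $j$.*

**Proof.** Let $G$ be the face with $q$ in its relative interior, let $k=\dim G$, and put $z=F_j(q)$. Call $a\le j$ active if $c_a(q)=z$.

For each nonzero $v$ parallel to $G$ there is an active $a$ with $v\cdot(x_a-q)>0$. Otherwise, for $s>0$, every active $a$ would satisfy
$$\|q+sv-x_a\|^2\ge\|q-x_a\|^2+s^2\|v\|^2,$$
and $F_j(q+sv)$ would exceed $z$ for small $s$.

Applying this to $v$ and $-v$, we see that $v\cdot x_a$ is not constant over the active indices. Hence their projections affinely span the hull of $G$, and we can choose a set $S$ of $k+1$ active indices with independent projections. When $k=1$, fix $v$ and choose the two indices so that $v\cdot(x_a-q)$ has opposite signs. The point $(q,z)$ solves (3).

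It remains to exclude an identity. For $k=0$ we have $w=0$, and the coefficient of $z^2$ is nonzero. For $k\ge1$, an identity would make all the equations (3) hold along the whole line. Evaluating at height $y_a$ would give $x_a=p+y_aw$ for each $a\in S$. If $k\ge2$, this contradicts affine independence. If $k=1$, it gives $q-x_a=(z-y_a)w$ with $z-y_a\ge0$, contradicting the choice of signs. ∎

We now restrict the sets $S$ that need to be tried. Indices $a<j$ are *neighbors* if $B_a(t_j)$ meets $B_j(t_j)$, that is, if
$$\|x_a-x_j\|\le 2t_j-y_a-y_j. \tag{4}$$
This relation is decided once, when the later sample is taken. A *clique* is a set of pairwise neighbors. Since the levels do not increase, we have the following criterion:

$(*)$ *If $T\subset\{0,\dots,j\}$, and some point $q$ satisfies $c_a(q)\le t_j$ for all $a\in T$, then $T$ is a clique.*

Call $a$ and $b$ *close* if $\|x_a-x_b\|\le4\max\{\rho_a,\rho_b\}$. Neighbors are close, because the right side of (4) is at most $\rho_a+\rho_j$. Write $a\prec b$ if $\rho_a<\rho_b$, or if $\rho_a=\rho_b$ and $a<b$.

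**Proposition 3.2.** *For each $a$, at most $33^N\Lambda$ indices $b\succ a$ are close to $a$, and at most $33^N\lambda$ indices $b\succ a$ are neighbors of $a$.*

**Proof.** By (2), any two distinct indices satisfy $\|x_b-x_{b'}\|\ge\frac12\min\{\rho_b,\rho_{b'}\}$. Sort the close indices $b\succ a$ into shells according to $\|x_a-x_b\|$.

Those at distance at most $\rho_a$ are $\rho_a/2$ apart, so by (1) there are at most $5^N$ of them. For $i\ge1$, those with
$$2^{i-1}\rho_a<\|x_a-x_b\|\le2^i\rho_a$$
have $\rho_b\ge2^{i-3}\rho_a$. They are therefore $2^{i-4}\rho_a$ apart, and there are at most $33^N$ of them. As all distances are at most $D$ and $\rho_a>\varepsilon$, at most $\Lambda$ shells are occupied.

If $f$ has a slope margin and $b$ is a neighbor of $a$, apply Proposition 2.2 with $t=t_{\max\{a,b\}}$. It gives
$$\|x_a-x_b\|\le(1+\kappa)(t-y_a)\le(1+\kappa)\rho_a .$$
So the neighbors occupy at most $2+\log_2(1+\kappa)$ shells. ∎

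**Theorem 3.1.** *Only $O(n\lambda^N)$ candidates are ever live during steps $0,\dots,n$. In particular, $F_0,\dots,F_n$ together have $O(n\lambda^N)$ distinct points of relative maximum.*

**Proof.** A candidate live at step $j$ has height at most $M_j\le t_j$. By $(*)$, its index set is a clique, and it has at most $N+1$ elements. Such a clique consists of its $\prec$-least element $a$ and at most $N$ neighbors $b\succ a$. Now use Propositions 3.2 and 3.1 and the fact that $I$ has $3^N$ faces. ∎

This count leads to a procedure. For each $a$ we keep the list $L(a)$ of neighbors $b\succ a$ found so far. Candidates are stored in two balanced search trees. One is ordered by index set, and the other by decreasing height and then lexicographically by position. A complete iteration $j$ runs as follows.

1. Find the set $\Gamma_j$ of neighbors $a<j$ of $j$, and update the lists $L$.
2. List the cliques $T\ni j$ with at most $N+2$ elements. To do so, take each $a\in\Gamma_j\cup\{j\}$ with $a\preceq j$, and test by (4) those subsets of $\{a\}\cup L(a)$ that contain $a$ and $j$ and have at most $N+2$ elements.
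3. For each listed $T$ with $|T|\le N+1$ and each face $G$ of dimension $|T|-1$, store the candidates of $(T,G)$ whose height is at most $t_j$.
4. For each listed $T$ and each $b\in T$, delete every stored candidate $(q,z)$ with index set $T\setminus\{b\}$ for which $c_b(q)<z$.
5. Return a highest stored candidate as $(x_{j+1},M_j)$.

**Proposition 3.3.** *After Step 4 the stored candidates are exactly those live at step $j$. Consequently Step 5 is correct, and every maximizer of $F_j$ is available to it.*

**Proof.** We use induction on $j$, starting with an empty store. Let $(q,z)$ be live at step $j$, with index set $S$. If $j\notin S$, it was live at step $j-1$ and is already stored. If $j\in S$, then $z\le t_j$, so $S$ is a clique by $(*)$ and Step 3 stores the candidate. Step 4 never deletes a live candidate.

Conversely, suppose that $(q,z)$ is in the store after Step 3 but is not live. Then $c_b(q)<z$ for some $b\le j$ outside its index set $S$. Either the candidate is new and $j\in S$, or it was live at step $j-1$ and $b=j$. In both cases $z\le t_j$. By $(*)$, $S\cup\{b\}$ is a clique containing $j$, so Step 4 deletes the candidate.

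The last assertion follows from Proposition 3.1. ∎

## 4. Efficiency of the algorithm

Step 1 has still to be specified. We give two versions. The first is fast when $f$ has a slope margin, though it does not need to know $\theta$ or $\delta$. The second needs no margin.

**Proposition 4.1.** *If $f$ has a slope margin, then $|\Gamma_j|\le d:=(9\kappa^2)^N$, and Step 1 can be done in $O(d^2)$ operations in every iteration.*

**Proof.** Consider the balls $B_b(t_j)$, $b\le j$, and let one of them have radius $r$. By Proposition 2.2, the balls meeting it have radii between $r/\kappa$ and $\kappa r$. Their centers lie within $(1+\kappa)r$ of its center, and by (2) they are at least $r/(2\kappa)$ apart. By (1), there are at most $(1+4\kappa(1+\kappa))^N\le d$ of them.

We maintain lists $A(a)$ with the following property. After iteration $j$, the list $A(a)$ has at most $d$ entries and includes every other $b\le j$ for which $B_b(t_j)$ meets $B_a(t_j)$.

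Let $j\ge1$. Since $F_{j-1}\le t_j$ on $I$, the closed balls $B_a(t_j)$, $a<j$, cover the convex set $C=B_j(t_j)\cap I$. Two intersecting balls meet on the segment between their centers, so the balls that meet $C$ are exactly those with $a\in\Gamma_j$. As $C$ is connected, the intersection graph of these balls is connected.

One member of $\Gamma_j$ is known: any index of the candidate that supplied $x_j$. Start there, and scan $A(a)$ for each $a$ found to satisfy (4). Because the balls have only shrunk since the last iteration, this finds all of $\Gamma_j$, in $O(d^2)$ operations.

Finally set $A(j)=\Gamma_j$. For each $a\in\Gamma_j$, append $j$ to $A(a)$ and remove the entries whose balls do not meet $B_a(t_j)$ at level $t_j$. This restores the property in $O(d^2)$ operations. ∎

**Proposition 4.2.** *For every $K$-Lipschitz $f$ and $\varepsilon>0$, Step 1 can be done in a total of $O(n\Lambda^2)$ operations over iterations $0,\dots,n$.*

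**Proof.** Enclose $I$ in a cube of side $D$. Whenever a cube holds two samples, split it into $2^N$ equal cubes, assigning boundary points by a fixed rule. By (2), the resulting tree has depth $O(\Lambda)$. At each nonempty cube $Q$, record the least value $y_Q$ of its samples. Inserting a sample costs $O(\Lambda)$.

Before inserting $x_j$, search down from the root. *Accept* a nonempty cube $Q$ if
$$\operatorname{dist}(x_j,Q)\le2t_j-y_Q-y_j .$$
Examine the children of accepted cubes only, and apply (4) at accepted leaves. Every cube holding a member of $\Gamma_j$ is accepted, so the search finds $\Gamma_j$.

Let an accepted cube $Q$ have diameter $s$, and let $x_a$ be a sample of $Q$ with $y_a=y_Q$. Then $\operatorname{dist}(x_j,Q)\le\rho_a+\rho_j$. If $\rho_a+\rho_j\le s$, then $Q$ is one of the $O(1)$ cubes of its depth within distance $s$ of $x_j$. There are $O(n\Lambda)$ acceptances of this kind.

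Otherwise $\|x_a-x_j\|\le2(\rho_a+\rho_j)$, so $a$ and $j$ are close. Charge $Q$ to this pair. A pair is charged at most once at each depth, and Proposition 3.2 shows that there are $O(n\Lambda)$ close pairs. ∎

**Theorem 4.1.** *Let $f$ be $K$-Lipschitz on a box in $R^N$. The procedure of Section 3 follows the sampling rule exactly. If $0<\varepsilon<KD$, it stops after at most $V(\varepsilon)+1$ evaluations, with a value certified to be within $\varepsilon$ of the global maximum. Its cost is as follows.*

(i) *For every such $f$ and $\varepsilon$, using Proposition 4.2, iterations $0,\dots,n$ take*
$$O\big(n\Lambda^2+n\lambda^{N+1}\log n\big)=O\big(n\Lambda^{N+2}\big)$$
*operations. The whole run takes $O(V(\varepsilon)\Lambda^{N+2})$.*

(ii) *If $f$ has a slope margin, then, using Proposition 4.1, each iteration $j$ takes*
$$O\big(\kappa^{4N}\log(j+2)\big)$$
*operations, even when $\varepsilon=0$. For $\varepsilon>0$ the whole run takes $O(\kappa^{4N}V(\varepsilon)\log V(\varepsilon))$.*

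**Proof.** Exactness is Proposition 3.3, and the number of evaluations is bounded by Proposition 2.1.

In iteration $j$ the store has $O((j+1)^{N+1})$ entries, so a search, insertion or deletion costs $O(\log(j+2))$. Each subset tested in Step 2 causes $O(1)$ of these and $O(1)$ other operations.

A tested subset consists of an index $a$ and at most $N+1$ members of $L(a)$, and it is tested only in the iteration of its largest index. By Proposition 3.2, the number of tests over the whole run is $O(n\lambda^{N+1})$. Adding Proposition 4.2 gives the first bound in (i). The second follows because $\log n=O(\Lambda)$ by (1) and (2).

In case (ii), a single iteration tests $O(d\lambda^{N+1})$ subsets. Since $\lambda\le3\kappa$, this is $O(\kappa^{4N})$. Adding Proposition 4.1 completes the proof. ∎

For example, let $f$ be twice continuously differentiable, with global maxima that are interior and have nonsingular Hessians. Then $V(\varepsilon)=O(\varepsilon^{-N/2})$, and the run takes $O(\varepsilon^{-N/2}\log(1/\varepsilon))$ operations as $\varepsilon\to0$. Here the constants depend on $f$, $K$ and $I$.

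The constants in Theorem 4.1 grow rapidly with $N$, and we make no claim about high dimensions or rounding error. We do not know whether the powers of $\Lambda$ in (i) can be removed.

## 5. A hard example

The factor $\log n$ in (ii) comes from keeping the peaks in order. We show that it cannot be avoided, by building functions on which the sampling sequence sorts a list of numbers whose length is proportional to $n$.

We use Ben-Or's theorem [3]: if membership in $W\subset R^m$ is decided by a computation tree of depth $h$, using arithmetic, square roots and comparisons, then $W$ has at most $2^{C(h+m)}$ connected components, where $C$ is absolute.

**Theorem 5.1.** *For each $N\ge1$ there are $\theta<1$ and $c>0$ with the following property. Let $I=[0,1]^N$, $K=1$ and $\varepsilon=0$. Fix $x_0$, and break ties lexicographically. Suppose a deterministic program receives the values $y_j$ and generates the sampling sequence for every $\theta$-Lipschitz $f$. Then, for all sufficiently large $n$, there is such an $f$ on which it needs at least $cn\log n$ operations to produce $x_1,\dots,x_n$.*

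**Proof.** Scaling both points and values, we work in $I=[0,k]^N$, with $k$ a large integer. Let $P$ be the set of centers of its $k^N$ unit cubes. Define constants $\tau_*$ and $\eta$, depending only on $N$, by
$$\ln(10^{-3}/\tau_*)=2(33^N\ln10+1),\qquad\eta=\tau_*^{N+1}.$$

*Step 1: A reference run.* Apply the sampling rule to $g(x)=-\frac14\operatorname{dist}(x,P)$, and consider the samples of level greater than $\tau_*$. By (2) they are more than $\tau_*$ apart, so there are $O(k^N)$ of them.

For $p\in P$, call $\{\|x-p\|<1/8\}$ its *core* and $\{1/8\le\|x-p\|\le1/2\}$ its *collar*. By (1), the core holds at most $\tau_*^{-N}$ of these samples. On the collar $g\le-1/32$, so by (2) and (1) the collar holds at most $33^N$.

Call $p$ *good for* $\tau$ if no sample in its collar has level in $(\tau,10\tau]$, and no sample in its core has level in $(\tau,\tau+\eta]$. In the measure $d\tau/\tau$ on $[\tau_*,10^{-3}]$, the values for which $p$ is not good have measure at most $33^N\ln10+1$. This is half the total. So we can fix $\tau$ in this interval for which the set $P'$ of good points has size $m\ge k^N/2$.

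Let $n_0$ be the last index of level greater than $\tau$. Then $F_{n_0}\le\tau$ on $I$, and $n_0=O(k^N)$.

*Step 2: An isolated cone near each good point.* Fix $p\in P'$, and take $u$ with $\|u-p\|=5\tau$. There are $a,b\le n_0$ with $c_a(u)\le\tau$ and $c_b(p)\le\tau$. Since $g(x)\ge-\|x-p\|/4$, these inequalities give
$$\|x_a-u\|\le3\tau,\qquad\|x_b-p\|\le4\tau/3 .$$
Thus $x_a$ and $x_b$ are distinct points of the core, less than $10\tau$ apart. By (2), the later of them has level at most $10\tau$.

Let $j=j(p)\le n_0$ be the last index whose sample lies in the core. Then $j\ge1$ and, because $p$ is good,
$$\tau+\eta<t_j\le10\tau .$$
Let $Z_p$ be the closed ball of radius $1/4$ about $p$. Since $y_j\ge-1/32$,
$$c_j>10\tau\quad\text{outside }Z_p. \tag{5}$$

A sample $x_b$ with $j<b\le n_0$ has level in $(\tau,10\tau]$, and so lies in neither the core nor the collar. Hence
$$\|x_b-p\|>\tfrac12,\qquad c_b\ge\tfrac34\|x_b-p\|-\tfrac14>10\tau\quad\text{on }Z_p. \tag{6}$$
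It follows that $F_j\le\tau$ on $Z_p$.

Put
$$U_p=\{x\in Z_p:F_{j-1}(x)>\tau\},\qquad r_p=\sup_{x\in U_p}\|x-x_j\|.$$
The set $U_p$ contains the open ball of radius $t_j-\tau$ about $x_j$, and $c_j\le\tau$ on $U_p$. Therefore $\eta<r_p\le\tau-y_j$.

*Step 3: Raising these cones.* Fix $0<\sigma<\min\{\eta/2,\ t_{n_0}-\tau\}$. For $s\in(0,\sigma)^{P'}$, replace each $y_{j(p)}$ by the larger value
$$y'_{j(p)}=\tau-r_p+s_p,$$
and leave the other values unchanged. Primes will denote the modified data. All values are less than $y^*:=\tau-\eta/2$, which is positive.

By (5), and because $F_{j(p)-1}\le10\tau$, cone $j(p)$ never attains the lower envelope outside $Z_p$. Thus, for $i\le n_0$, we have $F'_i=F_i$ outside the balls $Z_p$ with $j(p)\le i$. In particular $F'_{j(p)-1}=F_{j(p)-1}$ on $Z_p$. Together with (6), this gives, for $j(p)\le i\le n_0$,
$$F_i\le F'_i=\min\{F_{j(p)-1},\,c'_{j(p)}\}\le\tau+s_p\quad\text{on }Z_p. \tag{7}$$
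The last inequality holds on $U_p$ by the definition of $r_p$, and on the rest of $Z_p$ by the definition of $U_p$.

For $i<n_0$ we have $M_i>\tau+\sigma$. So $F_i'$ and $F_i$ have the same maximum and the same maximizers, and the modified values produce the same samples $x_0,\dots,x_{n_0}$.

Let $h_p$ be the maximum of $F'_{n_0}$ on $Z_p$. By (7), it depends on $s$ only through $s_p$. Since $U_p$ has points farther than $r_p-s_p$ from $x_{j(p)}$,
$$\tau<h_p\le\tau+s_p .$$
By choosing the $s_p$ one at a time, each sufficiently small, we can therefore put the $h_p$ in any prescribed strictly decreasing order. Outside the balls $Z_p$, $p\in P'$, we still have $F'_{n_0}\le\tau$.

*Step 4: The next $m$ samples.* Continue the rule for $m$ more samples, giving each the value $y^*$. The balls $Z_p$ are at least $1/2$ apart, so a new cone in one of them does not change the envelope on another.

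Before each of these samples, some $Z_p$ is still unvisited in this phase, and the maximum over it is still $h_p>\tau$. By induction, each new sample has level greater than $\tau$ and lies in one of the balls. Moreover, the balls receive their first visits in decreasing order of $h_p$.

A new sample $x_b$ satisfies $\|x_a-x_b\|\ge t'_b-y'_a>\eta/2$ for all $a<b$. So each ball receives at most $(1+1/\eta)^N$ new samples, and at least
$$\ell=\lceil m(1+1/\eta)^{-N}\rceil$$
balls are visited. Call the sequence of balls containing the $m$ new samples the *itinerary*. As $s$ varies, at least $\ell!$ itineraries occur.

*Step 5: The data come from a function with a margin.* Let $\theta=1-\eta/(4\sqrt N)$. Take $a<b\le n_0+m$, and put $e=\|x_a-x_b\|$. Since
$$y'_b\le y^*<t'_b-\eta/2\le y'_a+e-\eta/2,$$
and all values lie in $[-\sqrt N/8,\tau]$, we have
$$y'_b-y'_a\le\min\{e-\eta/2,\ \sqrt N\}\le\theta e .$$
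For the last inequality, use the first term when $e\le2\sqrt N$ and the second otherwise.

In the other direction, $y'_a-y'_b\le0$ if $b>n_0$. If $b\le n_0$, then $y'_b\ge g(x_b)$. So $y'_a-y'_b\le e/4$ when $y_a$ was not modified. When $a=j(p)$, (6) gives $e>3/8$, and
$$y'_a-y'_b\le\tau+\tfrac14\big(e+\tfrac18\big)\le e/2 .$$
Thus $f_s(x)=\min_a\{y'_a+\theta\|x-x_a\|\}$ is $\theta$-Lipschitz and takes the assigned values. Its sampling sequence begins with the one constructed above.

*Step 6: Counting.* Suppose that the program produces $x_1,\dots,x_{n_0+m}$ in at most $T$ operations on every $f_s$. Each value it receives is a constant, or a constant plus one coordinate of $s$. Its computation is therefore a tree in the variables $s$, with at most $3^T$ paths.

Membership in the set of $s\in(0,\sigma)^{P'}$ that follow a given path can be decided in $O(T+m)$ operations. By Ben-Or's theorem, this set has at most $2^{O(T+m)}$ components. On each component the outputs are continuous in $s$. The last $m$ outputs stay in the union of the disjoint closed balls $Z_p$, so the itinerary is constant there. Hence
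$$\ell!\le2^{O(T+m)},$$
and $T=\Omega(m\log m)$ for large $k$.

Finally, $n_0+m\le C_Nk^N$ for a constant $C_N$. Given $n$, take the largest $k$ with $C_Nk^N\le n$. Then $m=\Omega(n)$, and the theorem follows. ∎

On the class of functions in Theorem 5.1, $\kappa$ depends only on $N$. Theorem 4.1(ii) then shows that the worst-case cost of the first $n$ iterations on this class is of order exactly $n\log n$, in every fixed dimension.
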